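# Hierarchical Learning with a Flat Analysis: A Short Proof for R-MAXQ

Claude

*Autonomous unpublished manuscript*

## Abstract

The R-MAXQ algorithm combines optimistic model learning with a task hierarchy. Jong and Stone (2008) sketched an argument that it probably acts in a recursively near-optimal way on all but finitely many steps, using a sample size exponential in the height of the hierarchy. We give a short, complete proof that never estimates the error in a composite action's model. Its bounds are polynomial and do not depend on the shape or size of the hierarchy. We assume exact planning, an optimistic constant that bounds the values of every task, and the usual R-MAX convention of estimating each state-action pair from its first $m$ samples. The guarantee is that each running task is near-optimal given the current policies of its descendants. Two counterexamples show that it cannot be extended to tasks that are not running, and that it fails if the estimates are updated forever, as in the original pseudocode.

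## 1. Introduction

Reinforcement learning (RL) agents must act well while they are still gathering data. Model-based algorithms such as R-MAX do so with a bounded number of mistakes (Brafman & Tennenholtz, 2002; Kakade, 2003). Hierarchical frameworks such as MAXQ let a designer divide a problem into tasks that call one another (Dietterich, 2000). Jong and Stone (2008) joined the two in R-MAXQ and argued that the mistake bound survives for any hierarchy.

Their sketch is the only proof of this result that we know. It converts errors in the models of a task's children into errors in the task's own reward and transition models, repeats this at every level, and then appeals to the rest of Kakade's analysis. Each level multiplies the error, so the required sample size grows exponentially with the height.

We avoid this induction. Once every task's policy is fixed, a running task is a Markov chain on states and call stacks, whose only randomness comes from primitive actions. One comparison of this chain with its estimate therefore handles all levels together. We also replace the usual finite-horizon count of exploratory steps with a geometric series. Apart from basic dynamic programming, the proof uses only the inequalities of Hoeffding and Markov.

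The original statement is informal, and we must be plain about how we read it. Recursive near-optimality will mean that every running task is near-optimal given its descendants' current policies. The optimistic constant must bound the values of every task. Finally, each estimate is frozen after $m$ samples, as in standard analyses of R-MAX. The printed pseudocode does not freeze its estimates, and for that version the claim is false.

Section 2 describes hierarchical policies as Markov chains, and Section 3 recalls the algorithm. Section 4 states and proves the theorem. Section 5 gives the counterexamples, Section 6 discusses related work, and Section 7 concludes.

## 2. Hierarchies of Policies

Let $S$ be a finite state space, $B$ a finite set of primitive actions, and $N=|S||B|$ the number of *pairs* $(s,b)$. Executing $b$ in $s$ draws a reward $r\in[R^{\min},R^{\max}]$ and a successor $s'$ from a fixed joint distribution. The discount factor is $\gamma\in(0,1)$.

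A hierarchy is a finite rooted acyclic graph whose leaves are primitive actions. Each other node $a$ is a composite action, or *task*, with terminal states $T^a$ and goal rewards $\tilde R^a:T^a\to\mathbb R$. In a state $s\notin T^a$, it chooses from the nonempty set $A^a(s)$ of its children that are primitive or not terminal at $s$. A task tests for termination only when its child returns.

The end of an episode is a state that is terminal for all tasks, with goal reward 0. When the root returns, the run may stop or restart. Time counts primitive steps across all episodes.

A *policy* $\pi$ specifies a child $\pi^a(s)\in A^a(s)$ for every task $a$ and state $s\notin T^a$. An *$a$-deviation* of $\pi$ is a policy that agrees with $\pi$ at every task other than $a$.

A *context* for $a$ is a pair $z=(s,\kappa)$, where the call stack $\kappa$ is a path of tasks that starts at $a$ and whose last task is not terminal at $s$. One step of $\pi$ from $z$ goes as follows.

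1. The last task calls a child according to $\pi$, that child calls a child, and so on until a primitive action $b$ is reached.
2. Action $b$ executes and yields $(r,s')$.
3. Tasks are removed from the end of the stack for as long as the last one is terminal at $s'$.

If $a$ itself is removed, we reach a *final* context, of value $\tilde R^a(s')$. For fixed $\pi$ and $z$, the action $b$ is determined, and the next context $z'$ is a function of $s'$ alone. The value of $\pi$ for task $a$ is its expected discounted return, including the goal reward of $a$ but no others. At nonfinal contexts it satisfies

$$V^a_\pi(z)=E\big[r+\gamma V^a_\pi(z')\big].\tag{1}$$

The algorithm uses an optimistic constant $V^{\max}$, which must bound the values that tasks can attain:

$$V^a_\pi(z)\le V^{\max}\quad\text{for all tasks $a$, policies $\pi$, and nonfinal contexts $z$.}\tag{2}$$

It suffices that $V^{\max}$ be at least $R^{\max}/(1-\gamma)$ and at least every goal reward.

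Let $I$ be a closed interval of length $\Delta>0$ that contains $R^{\min}/(1-\gamma)$, $R^{\max}/(1-\gamma)$, $V^{\max}$, and all goal rewards. For $v\in I$, the number $r+\gamma v$ is a convex combination of $r/(1-\gamma)$ and $v$, so it also lies in $I$. Hence all returns lie in $I$.

## 3. The R-MAXQ Algorithm

A pair is *known* once it has been executed $m$ times. In the agent's *model*, a known pair follows the empirical distribution of its first $m$ outcomes, whose expectation we write as $\hat E$. An unknown pair pays $V^{\max}$ and ends the trajectory. Let $\hat V^a_\pi(z)\in I$ denote the value of $\pi$ in this model.

For planning, a known pair has $R^b(s)=\hat E[r]$, and $P^b(s,s')$ is $\gamma$ times the empirical frequency of $s'$. (The original Equation 7 omits this factor $\gamma$, which its multi-time models require.) An unknown pair has $R^b(s)=V^{\max}$ and $P^b(s,\cdot)=0$. Working upward, each task $a$ sets $W^a=\tilde R^a$ on $T^a$ and elsewhere solves

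$$W^a(s)=\max_{c\in A^a(s)}\Big[R^c(s)+\sum_{s'}P^c(s,s')\,W^a(s')\Big].\tag{3}$$

It takes $\pi^a(s)$ to be a maximizer. With $c=\pi^a(s)$, it then reports to its parents the solutions of

$$\begin{aligned}R^a(s)&=R^c(s)+\sum_{s'\notin T^a}P^c(s,s')\,R^a(s'),\\ P^a(s,x)&=P^c(s,x)+\sum_{s'\notin T^a}P^c(s,s')\,P^a(s',x)\qquad(x\in T^a),\end{aligned}\tag{4}$$

with $P^a(s,x)=0$ for $x\notin T^a$. We take these equations to be solved exactly, with ties broken in a fixed order. The planning envelopes of the original pseudocode only postpone computing entries until they are needed.

Let $\pi_t$ be the policy computed from the model at step $t$. The agent takes one step of $\pi_t$ from its current state and stack, and it records the outcome. We need two properties of this procedure.

First, $\pi_t$ changes only after the agent executes an unknown pair, since nothing else changes the model.

Second, each task is optimal in the model, given its descendants:

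$$\hat V^a_\sigma(z)\le\hat V^a_{\pi_t}(z)\quad\text{for every context $z$ and every $a$-deviation $\sigma$ of $\pi_t$.}\tag{5}$$

Indeed, $R^c$ and $P^c$ are the discounted reward and exit distribution of $c$ when it runs $\pi_t$ in the model. For primitive actions this is their definition. For a task, conditioning on its first child shows that these quantities solve (4), and the solution is unique because each child's transition matrix has row sums at most $\gamma$. Thus (3) is the Bellman optimality equation for $a$, which gives (5) when $a$ is about to choose. From any other context, $\sigma$ and $\pi_t$ act identically until control returns to $a$, so (5) holds there too.

## 4. Analysis of R-MAXQ

We now show that every running task is probably near-optimal on all but polynomially many steps. A task $a$ is *active* at step $t$ if it is on the stack when that step's primitive action executes. Its context $z^a_t$ consists of the state $s_t$ and the stack formed by $a$ and any of its descendants that were already running when the step began.

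**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. Run the algorithm of Section 3 with any hierarchy, from any initial state, with $V^{\max}$ satisfying (2) and*

$$m\ \ge\ \frac{8}{\epsilon^2(1-\gamma)^2}\,\ln\frac{2^{|S|+2}N}{\delta}.$$

*With probability at least $1-\delta$, at all but*

$$M=\Big\lceil\frac{4mN}{\epsilon(1-\gamma)}\Big\rceil\Big\lceil\log_2\frac2\delta\Big\rceil$$

*steps $t$, every active task $a$ and every $a$-deviation $\sigma$ of $\pi_t$ satisfy*

$$V^a_{\pi_t}(z^a_t)\ \ge\ V^a_\sigma(z^a_t)-\epsilon\Delta .$$

In particular, on these steps any task that makes a choice is $\epsilon\Delta$-optimal at $s_t$ in the true semi-Markov problem that its children's policies define. This is Dietterich's (2000) recursive optimality, up to $\epsilon\Delta$, along the agent's trajectory.

The proof shows that the model is probably accurate, that an accurate model misleads a task only through unknown pairs, and that unknown pairs are seldom near. Call a model *accurate* if, for every known pair and every $f:S\to I$,

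$$\big|\hat E[r+\gamma f(s')]-E[r+\gamma f(s')]\big|\le\epsilon(1-\gamma)\Delta/4.\tag{6}$$

**Lemma 1.** *For $m$ as in Theorem 1, with probability at least $1-\delta/2$ the model is accurate at all steps.*

*Proof.* Draw in advance an independent sequence of outcomes for each pair, and let the pair's $j$th execution reveal its $j$th outcome. This does not change the law of the run. We prove (6) for the first $m$ outcomes of every sequence.

The difference in (6) is affine in $f$, so we need only check the $2^{|S|}$ functions whose values are endpoints of $I$. Hoeffding's (1963) inequality says that a mean of $m$ independent variables in an interval of length $\Delta$ differs from its expectation by more than $x$ with probability at most $2e^{-2mx^2/\Delta^2}$. Since $r+\gamma f(s')\in I$, the total probability of failure is at most $2^{|S|+1}Ne^{-m\epsilon^2(1-\gamma)^2/8}\le\delta/2$. ∎

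**Lemma 2.** *Fix an accurate model, a policy $\pi$, a task $a$, and a context $z$. Run $\pi$ from $z$ in the true environment, and let $\tau$ be the number of steps before it first executes a pair unknown to this model. Set $\tau=\infty$ if it executes none before $a$ returns. Then*

$$-\epsilon\Delta/4\ \le\ \hat V^a_\pi(z)-V^a_\pi(z)\ \le\ \epsilon\Delta/4+\Delta\,E[\gamma^\tau].$$

*Proof.* Let $D=\hat V^a_\pi-V^a_\pi$. At a final context, $D=0$. At a context whose next pair is unknown, $D=V^{\max}-V^a_\pi$, which lies in $[0,\Delta]$ by (2). At any other context $z$, we have $\hat V^a_\pi(z)=\hat E[r+\gamma\hat V^a_\pi(z')]$. Applying (6) to $f(s')=\hat V^a_\pi(z')$ and subtracting (1) gives

$$D(z)=\xi(z)+\gamma E[D(z')],\qquad|\xi(z)|\le\epsilon(1-\gamma)\Delta/4.$$

Iterate this identity along the run, stopping at a context of either of the first two kinds. The discounted terms $\xi$ sum to at most $\epsilon\Delta/4$ in absolute value. The stopping context contributes between $0$ and $\Delta E[\gamma^\tau]$. ∎

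We turn to the agent's actual run. Let $\mathcal F_t$ be its history on reaching $s_t$, and let $\tau_t\in\{t,t+1,\dots,\infty\}$ be the first step from $t$ onward at which it executes an unknown pair. Define

$$e_t=E\big[\gamma^{\tau_t-t}\,\big|\,\mathcal F_t\big],$$

and call step $t$ *exploratory* if $e_t>\epsilon/2$.

**Lemma 3.** *For any $m\geq1$, with probability at least $1-\delta/2$ there are at most $M$ exploratory steps.*

*Proof.* At most $mN$ steps execute an unknown pair. For each such step $u$, the times $t$ with $\tau_t=u$ contribute at most $1+\gamma+\gamma^2+\cdots$ to $\sum_t\gamma^{\tau_t-t}$. On every run, therefore,

$$\sum_t\gamma^{\tau_t-t}\le\frac{mN}{1-\gamma}.$$

Taking conditional expectations gives $E[\sum_{t\ge u}e_t\mid\mathcal F_u]\le mN/(1-\gamma)$ for every $u$. Let $K=\lceil 4mN/(\epsilon(1-\gamma))\rceil$. Given any history, the expected number of exploratory steps still to come is thus at most $K/2$. By Markov's inequality, there are $K$ more with probability at most $1/2$.

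Whether a step is exploratory is determined by the history, so we may apply this bound at the start and again after every $K$th exploratory step. The count therefore reaches $jK$ with probability at most $2^{-j}$. Take $j=\lceil\log_2(2/\delta)\rceil$. ∎

*Proof of Theorem 1.* With probability at least $1-\delta$, the conclusions of Lemmas 1 and 3 both hold. Consider a step $t$ that is not exploratory, an active task $a$ with context $z=z^a_t$, and an $a$-deviation $\sigma$ of $\pi_t$.

The agent follows $\pi_t$ through step $\tau_t$. Hence the time $\tau$ of Lemma 2, for $\pi_t$ and $z$, equals $\tau_t-t$ unless $a$ returns first, in which case it is infinite. It follows that $E[\gamma^\tau]\le e_t\le\epsilon/2$. Lemma 2, then (5), then Lemma 2 again give

$$V^a_\sigma(z)\ \le\ \hat V^a_\sigma(z)+\frac{\epsilon\Delta}4\ \le\ \hat V^a_{\pi_t}(z)+\frac{\epsilon\Delta}4\ \le\ V^a_{\pi_t}(z)+\epsilon\Delta.\qquad∎$$

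We close by comparing these bounds with the original ones. If the goal rewards and $V^{\max}$ lie between $R^{\min}/(1-\gamma)$ and $R^{\max}/(1-\gamma)$, we may take $\Delta=(R^{\max}-R^{\min})/(1-\gamma)$, which is the error scale of Jong and Stone (2008). They quote for flat R-MAX a threshold of order $|S|L^2\epsilon^{-2}\log(N/\delta)$ and an exploration time of order $mNL\epsilon^{-1}\log(N/\delta)$, where $L$ is a horizon of order $\log(1/\epsilon)/(1-\gamma)$. For R-MAXQ they multiply the threshold by a factor exponential in the height. Theorem 1 attains both flat bounds with no such factor. Lemma 3 also gives a precise form of their remark on exploration time: for a given $m$, every hierarchy obeys the same bound as R-MAX.

The theorem evaluates $\pi_t$, as they do, but it also covers the agent that goes on learning. Given $\mathcal F_t$, that agent's expected return for $a$ differs from $V^a_{\pi_t}(z^a_t)$ by at most $\Delta e_t$, since the two runs agree until $\tau_t$. The same conclusion therefore holds for it with error $3\epsilon\Delta/2$.

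## 5. Counterexamples

This section shows that two stronger readings of the original claim are false. The proof above does not depend on it. In both examples, all goal rewards are 0, $V^{\max}=R^{\max}/(1-\gamma)$, and every episode starts in $s_0$. To obtain a single continuing trajectory with the same behavior, add a new root that alternates the old one with a reset action.

### 5.1. Active versus Inactive Tasks

One might hope that all tasks become near-optimal, or that the root approaches the value of a recursively optimal policy. Neither need happen.

**Proposition 1.** *There is a deterministic problem in which, for every $m$, R-MAXQ earns 7 in all but finitely many episodes, while a recursively optimal policy earns 9.*

*Proof.* Let $\gamma=1/3$ and $V^{\max}=18$. The root's children are the primitive `quit` and a task $c$. The children of $c$ are the primitives `left` and `right`, and $c$ terminates at $x$ or at the end of the episode.

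At $s_0$, `left` pays 5 and leads to $x$, `right` pays 0 and leads to $y$, and `quit` pays 7 and ends the episode. At $x$, `quit` pays 12 and ends the episode. All other pairs pay 0 and end it. A recursively optimal policy calls $c$, goes left, and earns $5+12/3=9$.

Suppose `right` has been executed $m$ times at $s_0$. Then $y$ has had only $m$ visits, so one of the two actions of $c$ is still unknown there, and the model values `right` at $18/3=6$. Whenever $c$ plans to go right, the root now prefers `quit`, whose model value is at least 7. So `right` is executed at most $m$ times at $s_0$, and its model value never falls below 6.

Once `left` is known at $s_0$, it is worth only 5 to $c$, so it too is executed at most $m$ times there. After at most $2m$ calls to $c$, the root always quits. ∎

In the end the root is optimal given the policy of $c$, as Theorem 1 requires. The policy of $c$ remains suboptimal by 5, but $c$ never runs.

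### 5.2. Frozen versus Updated Models

The original pseudocode goes on revising the estimates of known pairs. A task can then make a costly choice because it expects a descendant to lead it to an unknown pair, only for the descendant to change its policy on the way.

**Proposition 2.** *Suppose that known pairs are estimated from all their samples. There are a problem, a hierarchy, and a tie-breaking order such that, for every $m$, the root almost surely makes infinitely many choices that are suboptimal by 1, whatever the policies of the other tasks.*

*Proof.* Let $\gamma=0.9$ and $V^{\max}=10$. We use five routes:

| Route | Path |
|---|---|
| `safe` | $s_0\Rightarrow k\to w\to$ end |
| `detour` | $s_0\to k\to w\to u$ |
| `fast` | $u\to k\to w\to$ end |
| `slow` | $u\to v\to k\to w\to y$ |
| `stop` | $u\to$ end |

Each arrow is a deterministic primitive move, and equal arrows denote the same action, so there are ten pairs in the table. The move $\Rightarrow$ pays 1. The move $k\to w$, which we call the coin, pays $\pm1$ with equal probability. The others pay 0. At $y$, eleven further actions each pay 0 and end the episode.

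We restrict each action to its own state by wrapping it in a task that is terminal everywhere else. A route is then a task whose children are its wrapped moves. The root chooses between `safe` and `detour` at $s_0$, calls a task $c$ at $u$, and chooses among the eleven actions at $y$. Task $c$ chooses among `fast`, `slow`, and `stop` at $u$, and prefers `slow` in a tie. Every task is terminal wherever it has no listed move or choice. The true values at $s_0$ are always 1 for `safe` and 0 for `detour`.

Let $\theta$ be the coin's empirical mean. If some route of $c$ contains an unknown pair, then $c$ chooses such a route, since $10\gamma^3-1>1$. Otherwise it compares $\gamma\theta$, $\gamma^2\theta$, and $0$, and chooses `slow` exactly when $\theta=0$. Call an episode *early* if it executes an unknown pair from the table. There are at most $10m$ early episodes.

Consider an episode that takes the detour and is not early. All pairs of `detour` and of the routes of $c$ must be known at its start. If $\theta\ne0$ at that time, the model value of `detour` is $\gamma\theta+\gamma^3\max(\gamma\theta,0)$, while that of `safe` is at least $1+\gamma\theta$, which is larger. So the episode starts with $\theta=0$. The detour's own coin flip then makes $\theta\neq0$, and $c$ avoids `slow`. Only early episodes can therefore reach $y$, and one of its eleven actions stays unknown forever.

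Conversely, suppose an episode after the last early one starts with $\theta=0$. The planned path through `detour` meets an unknown pair after at most seven steps of estimated reward 0, so its model value is at least $10\gamma^7>1$. To prefer `safe`, the root would need an unknown pair on that route, which would make the episode early. So it takes the detour.

Every episode flips the coin, so the sum of the flips is a simple random walk and almost surely returns to 0 infinitely often. After the last early episode, the only flip that can be followed by another in the same episode is the first flip of a detour, which leaves the sum at $\pm1$. Each later return to 0 thus begins a new episode with $\theta=0$, and the root takes the detour infinitely often. ∎

## 6. Related Work

The algorithm and the claim we prove are due to Jong and Stone (2008). The plan of combining optimism, model accuracy, and a bound on exploration comes from Kearns and Singh (2002), Brafman and Tennenholtz (2002), and Kakade (2003). Strehl et al. (2009) give it a general form and use the first-$m$-samples convention. Lemma 2 merges the simulation lemma and the explore-or-exploit inequality of this literature.

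The other ingredients also have precedents. Lemma 1 adapts the union bound behind the $L_1$ deviation inequality of Weissman et al. (2003). Discounted visit weights appear in the exploration analysis of Lattimore and Hutter (2012). The repeated use of Markov's inequality in Lemma 3 is a classical restart argument, akin to Khas'minskii's lemma. Parr and Russell (1998) and Dietterich (2000) describe hierarchical execution through states and stacks, and Hahn et al. (2022) prove a simulation bound for recursive MDPs with call stacks. Our contribution is to apply these tools to one task's deviation at a time, which removes the propagation of error between levels.

Other guarantees for hierarchical RL address different questions. Brunskill and Li (2014) and Fruit and Lazaric (2017) analyze learning with given options. Jonsson et al. (2026) learn both levels of an episodic hierarchy and compete with the best policy built from optimal subpolicies. They note that near-optimal subpolicies can have very different exit distributions, and they impose conditions that exclude this. Theorem 1 needs no such conditions because it judges a task against its children's current policies.

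## 7. Conclusions

With frozen estimates, exact planning, and a valid optimistic constant, R-MAXQ probably keeps every running task near-optimal, given its descendants, on all but polynomially many steps. The proof needs one concentration bound, one Bellman recursion, and one geometric series, and none of them depends on the height of the hierarchy. The exponential factor in the original bound came from bounding the error of each composite model in turn. Our bound shows that depth adds no cost to this guarantee, but it does not capture the savings that a good hierarchy can bring.

## References

Brafman, R. I., & Tennenholtz, M. (2002). R-MAX – a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research, 3*, 213–231.

Brunskill, E., & Li, L. (2014). PAC-inspired option discovery in lifelong reinforcement learning. *Proceedings of the International Conference on Machine Learning*.

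Dietterich, T. G. (2000). Hierarchical reinforcement learning with the MAXQ value function decomposition. *Journal of Artificial Intelligence Research, 13*, 227–303.

Fruit, R., & Lazaric, A. (2017). Exploration–exploitation in MDPs with options. arXiv:1703.08667.

Hahn, E. M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., & Wojtczak, D. (2022). Recursive reinforcement learning. arXiv:2206.11430.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Jong, N. K., & Stone, P. (2008). Hierarchical model-based reinforcement learning: R-MAX + MAXQ. *Proceedings of the Twenty-Fifth International Conference on Machine Learning*.

Jonsson, A., Kaufmann, E., Tedeschi, G., & Steccanella, L. (2026). Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294.

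Kakade, S. M. (2003). *On the sample complexity of reinforcement learning*. Doctoral dissertation, University College London.

Kearns, M., & Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning, 49*, 209–232.

Lattimore, T., & Hutter, M. (2012). PAC bounds for discounted MDPs. arXiv:1202.3890.

Parr, R., & Russell, S. (1998). Reinforcement learning with hierarchies of machines. *Advances in Neural Information Processing Systems 10*.

Strehl, A. L., Li, L., & Littman, M. L. (2009). Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research, 10*, 2413–2444.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., & Weinberger, M. J. (2003). *Inequalities for the $L_1$ deviation of the empirical distribution* (Technical Report HPL-2003-97). Hewlett-Packard Laboratories.
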